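# Understanding the Intrinsic Robustness of Learnable Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Concentration of measure limits the adversarial robustness of every imperfect classifier, but the limit is attained by error regions so simple that a learner would notice and repair them. Zhang and Evans (2022) raised this objection and proposed label uncertainty as a proxy for learnability. We determine the limit that applies to learning algorithms themselves. Let inputs come from a mixture of 1-Lipschitz images of an $n$-dimensional Gaussian, and let $U$ be the label uncertainty that remains after $m$ examples. For all but $O(n^{d-1})$ values of $m$, every learner has adversarial risk at least $\mathbb E\,\Phi(\Phi^{-1}(U)+\epsilon\sqrt d)$, up to an arbitrarily small constant. When $m\ll n^d$, this value is attained for every finitely supported law of $U$. The proof rests on a sharp conditional form of the Gaussian isoperimetric inequality. The same inequality gives the exact minimax regret of learning against the best robust classifier, which we show statistical query algorithms cannot match.

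## 1 Introduction

Adversarial examples are often explained by concentration of measure. A classifier's errors form a set of positive measure, and in a concentrated space such a set has a large neighborhood (Gilmer et al., 2018; Fawzi et al., 2018; Mahloujifar et al., 2019a). For standard Gaussian inputs, risk $\alpha$ forces adversarial risk $\Phi(\Phi^{-1}(\alpha)+\epsilon)$ at radius $\epsilon$. On image benchmarks, however, the limits estimated in this way lie far above the robustness of trained models (Mahloujifar et al., 2019b; Prescott et al., 2021). (Appendix A discusses related work.)

Zhang and Evans (2022) argued that the relevant limit concerns only classifiers that a learning method can produce. For a mixture of two Gaussians, they showed that the least expansive error region is a half-space deep inside one class, where no sensible learner would err. To exclude such regions they required high average label uncertainty, with a threshold fitted to trained models. The limit for learnable classifiers itself remained unknown.

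We approach it through a dichotomy. An error region that expands slowly has structure that can be detected from examples. Errors that survive training must therefore expand quickly, and the more data they survive, the faster they expand.

**Contributions.** We prove that after conditioning on boundedly many polynomials of degree less than $d$, every subset of Gaussian space satisfies the isoperimetric inequality with radius $\epsilon\sqrt d$ in place of $\epsilon$ (Section 3). The case $d=1$ is the classical inequality.

From this we derive a robustness limit for all learners in terms of label uncertainty and sample size, and prove it sharp (Section 4). For example, consider tasks with standard Gaussian inputs and $\epsilon=1$ in which every label is still 5% uncertain after training. Standard concentration allows 74% robustness at every sample size. As $n\to\infty$, the best robustness over such tasks is:

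| Sample size | $m\ll n$ | $n\ll m\ll n^2$ | $n^2\ll m\ll n^3$ | $n^3\ll m\ll n^4$ |
|---|---|---|---|---|
| Robustness | 74% | 59% | 47% | 36% |

We also give a non-asymptotic bound for every smooth positive input density.

Finally, we show that the minimax gap between a learner's clean risk and the best robust risk of any classifier tends to $\Phi(-2\epsilon\sqrt d)$ when $n^{d-1}\ll m\ll n^d$ (Section 5). Reaching a small gap $\delta$ thus takes $n^{\Theta(\log(1/\delta)/\epsilon^2)}$ examples. For statistical query algorithms the exponent is $\tilde\Theta(\log^2(1/\delta)/\epsilon^2)$.

**Notation.** We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$, $\Phi$ for the standard normal distribution function, and $|\cdot|$ for the Euclidean norm. The expansion $\mathcal E_\epsilon$ is the union of the closed $\epsilon$-balls centered in $\mathcal E$. We write $a\ll b$ for $a/b\to0$ as $n\to\infty$. Measures are completed, and concepts and learners are jointly Borel.

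## 2 Preliminaries

**Adversarial Risk.** Let $(\mathcal X,\mu,\Delta)$ be a Polish metric probability space and $\mathcal Y$ a finite label set. We use the same notion of risk as Zhang and Evans.

**Definition 2.1 (Adversarial Risk).** For a concept $c$ and a classifier $f$, both mapping $\mathcal X$ to $\mathcal Y$, let $\mathcal E_f=\{x:f(x)\ne c(x)\}$. Then $\mathrm{AdvRisk}_\epsilon(f,c)=\mu((\mathcal E_f)_\epsilon)$.

**Learnable Classifiers.** A *task* consists of $\mu$ and an arbitrary prior on concepts. The concept $c$ is drawn from the prior, and $S_m$ consists of $m$ independent inputs from $\mu$ labeled by $c$. A *learner* is any randomized map from $S_m$ to classifiers. It may know $\mu$ and the prior, and its running time is unrestricted.

**Definition 2.2 (Learnable Intrinsic Robustness).** With the infimum over all learners,
$$\overline{\mathrm{AdvRob}}_\epsilon(m)=1-\inf_A\ \mathbb E\,\mathrm{AdvRisk}_\epsilon(A(S_m),c).$$

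**Definition 2.3 (Residual Label Uncertainty).** Let $[\eta_m(x)]_y=\Pr[c(x)=y\mid S_m]$. For a fresh input $x\sim\mu$, put $U_m=1-\max_y[\eta_m(x)]_y$.

The mean of $U_m$ is the least standard risk achievable from $m$ examples. Zhang and Evans take their soft labels from human annotators. Here they are the soft labels of the best-informed observer of the training data.

**Concentration of Measure.** Put $G_r(a)=\Phi(\Phi^{-1}(a)+r)$, with $G_r(0)=0$ and $G_r(1)=1$. Since $G_r'(a)=\exp(-r\Phi^{-1}(a)-r^2/2)$, this function is increasing and concave. The Gaussian isoperimetric inequality states that $\gamma_n(\mathcal E_\epsilon)\ge G_\epsilon(\gamma_n(\mathcal E))$ (Borell, 1975; Sudakov and Tsirelson, 1978).

**Definition 2.4 (Generated Distribution).** We call $\mu$ *$(J,n,\sigma)$-generated* if it is a mixture of the images of $\gamma_n$ under $J$ maps $\varphi_j:\mathbb R^n\to\mathcal X$, each $\sigma$-Lipschitz.

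Examples include Gaussian mixtures, the uniform distribution on a cube, and Lipschitz conditional generative models.

## 3 Concentration is Stronger after Conditioning

A *$(K,d)$-partition* of $\mathbb R^n$ groups points according to which of the inequalities $q_1>0,\dots,q_K>0$ they satisfy, where the $q_i$ are polynomials of degree less than $d$. It has $O(Kn^{d-1})$ parameters, so it can be fitted from about that many examples. Theorem 3.1, proven in Appendix C.1, shows that every set expands quickly inside the cells of some such partition.

**Theorem 3.1 (Conditional Gaussian Isoperimetry).** *For every integer $d\ge1$ and all $\epsilon,\delta>0$ there is $K=K(d,\epsilon,\delta)$ with the following property. For every $n$ and every measurable $\mathcal E\subseteq\mathbb R^n$, some $(K,d)$-partition $\mathcal P$ satisfies*
$$\sum_{\mathcal C\in\mathcal P}\gamma_n(\mathcal C)\,\Big[G_{\epsilon\sqrt d}\big(\gamma_n(\mathcal E\mid\mathcal C)\big)-\gamma_n(\mathcal E_\epsilon\mid\mathcal C)\Big]_+\le\delta.$$

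**Remark 3.2.** The number $K$ depends on neither the dimension nor the set. It comes from a compactness argument, and we give no explicit bound on it. The constant $\sqrt d$ is optimal: a larger one would carry over to Theorem 4.1 and contradict Theorem 4.2.

The proof approximates the distance to $\mathcal E$ by a function of polynomials that behave like independent Gaussians. One of degree $k$ has a gradient of length about $\sqrt k$, so a 1-Lipschitz function can vary along it only at rate $1/\sqrt k$. We condition on those of degree below $d$ and apply the classical inequality to the rest.

## 4 Incorporating Learnability in Intrinsic Robustness

Theorem 4.1, proven in Appendix C.2, turns Theorem 3.1 into a limit for all learners.

**Theorem 4.1 (Robustness Limit).** *For every integer $d\ge1$ and all $\epsilon,\sigma,\delta>0$ there is $C=C(d,\epsilon/\sigma,\delta)$ such that the following holds for every $(J,n,\sigma)$-generated $\mu$ and every prior. If $M\ge m+CJn^{d-1}$, then*
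$$\overline{\mathrm{AdvRob}}_\epsilon(m)\le1-\mathbb E\,\Phi\Big(\Phi^{-1}(U_M)+\frac{\epsilon\sqrt d}{\sigma}\Big)+\delta.\tag{1}$$
*Moreover, (1) holds with $M=m$ for all but at most $CJn^{d-1}$ values of $m$.*

When $m\gg Jn^{d-1}$, the first statement already allows $M=(1+o(1))m$. Theorem 4.2, proven in Appendix C.3, shows that (1) cannot be improved before the next power of $n$.

**Theorem 4.2 (Sharpness).** *Fix $d$, $\epsilon$, and a law $\nu$ on $[0,1-1/|\mathcal Y|]$ supported on $J$ points. There are tasks, one for each large $n$, whose inputs are a mixture of $J$ translates of $\gamma_n$ in Euclidean space, such that whenever $m\ll n^d$, the law of $U_m$ converges to $\nu$ and*
$$\overline{\mathrm{AdvRob}}_\epsilon(m)\to1-\int G_{\epsilon\sqrt d}\,d\nu .$$

The bound differs from standard concentration in a second way besides the factor $\sqrt d$. If the components are far apart and one has weight $\alpha$, that component is an error region with almost no expansion, so standard concentration allows robustness close to $1-\alpha$. Separating the components does not weaken (1).

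**Remark 4.3 (Risk and Error Region Uncertainty).** For two classes, (1) gives a closed form in the two parameters used by Zhang and Evans. Their score of an input is $1-[\eta]_{c(x)}+\max_{y\ne c(x)}[\eta]_y$. With $\eta=\eta_M$, it equals $2(1-U_M)$ on the errors of the Bayes classifier. Let $\alpha=\mathbb EU_M>0$, let $\mathrm{LU}$ be the mean score given an error, and put $\beta=1-\mathrm{LU}/2=\mathbb EU_M^2/\alpha$.

The function $G_r(a)/a=\int_0^1G_r'(ta)\,dt$ is convex on $(0,1/2]$, because $\Phi^{-1}$ is concave there. Jensen's inequality for the size-biased law of $U_M$ gives
$$\mathbb E\,G_r(U_M)\ge\frac{\alpha}{\beta}\,\Phi\big(\Phi^{-1}(\beta)+r\big),$$
with equality when $U_M\in\{0,\beta\}$. At fixed risk the right side increases with $\mathrm{LU}$, which is the direction they observed empirically.

**Abstaining based on Label Uncertainty.** Suppose the learner may answer $\bot$, which is not counted as an error. Under the first hypothesis of Theorem 4.1, the same proof gives
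$$\mathbb E\,\mathrm{AdvRisk}_\epsilon\ge\mathbb E\big[\mathbf 1\{f(x)\ne\bot\}\,G_{\epsilon\sqrt d/\sigma}(U_M)\big]-\delta.$$
For a given abstention rate, this bound is smallest when the most uncertain inputs are rejected.

**General Input Distributions.** Let $\mu$ have any smooth positive density on Euclidean $\mathbb R^n$. Let $L$ be the self-adjoint operator with Dirichlet form $\int|\nabla h|^2d\mu$, and let $0=\lambda_0\le\lambda_1\le\cdots$ be its min-max values. Classical concentration bounds use $\lambda_1$ (Gromov and Milman, 1983). Theorem 4.4, proven in Appendix C.4, shows that for learners the index can grow in proportion to the sample size.

**Theorem 4.4.** *There is an absolute constant $C$ such that for every such $\mu$, every prior, all integers $M>m\ge0$ and $D\ge1$, and all $1\le\kappa\le e^{\epsilon\sqrt{\lambda_D}}/16$,*
$$\overline{\mathrm{AdvRob}}_\epsilon(m)\le1-\tfrac12\,\mathbb E\min\{1,\kappa U_M\}+C\kappa\sqrt{\frac{D}{M-m}}.$$

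For $\gamma_n$ and $D=\binom{n+d-1}{d-1}$ we have $\lambda_D=d$. The scale $\epsilon\sqrt d$ therefore persists for all $n$ and $d$, with an exponential profile in place of the sharp Gaussian one.

## 5 Learning against a Robust Benchmark

Theorem 3.1 also applies to the other common notion of robust risk. Let $P$ be a law of $(x,y)\in\mathbb R^n\times\{\pm1\}$ with $x\sim\gamma_n$, and put
$$R_\epsilon(f)=\Pr[\exists x':|x'-x|\le\epsilon,\ f(x')\ne y].$$
The *regret* of a learner is $\mathbb E\,R_0(A(S_m))-\inf_fR_\epsilon(f)$, with the infimum over all Borel classifiers. This is agnostic learning with a margin and with no hypothesis class. The learner's output is not required to be robust. Let $\mathrm{Reg}_\epsilon(m,n)$ be the least worst-case regret over $P$ that a learner can achieve. Theorem 5.1 is proven in Appendix C.5.

**Theorem 5.1 (Exact Minimax Regret).** *Fix $d\ge1$ and $\epsilon>0$. If $n^{d-1}\ll m\ll n^d$, then*
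$$\mathrm{Reg}_\epsilon(m,n)\to\Phi(-2\epsilon\sqrt d).$$

Consequently, fix $\delta<1/2$ and suppose $\theta=\Phi^{-1}(\delta)^2/(4\epsilon^2)$ exceeds 1 and is not an integer. Then $\Theta(n^{\lfloor\theta\rfloor})$ examples are necessary and sufficient for regret $\delta$. As $\delta\to0$, we have $\theta\sim\log(1/\delta)/(2\epsilon^2)$.

**Efficient Learners.** The usual route to such bounds is polynomial regression. Theorem 5.2, proven in Appendix C.6, shows that it gives an exponent quadratic in $\log(1/\delta)$, and that no statistical query (SQ) algorithm does much better. An SQ algorithm sees $P$ only through expectations of $[-1,1]$-valued functions, each reported up to an additive tolerance.

**Theorem 5.2 (A Statistical–Computational Gap).** *Fix $\epsilon>0$ and put $t=\log(2/\delta)/\epsilon$.*

*(a) Regret $\delta$ is achievable in time $\mathrm{poly}(n^{\lceil t^2\rceil},1/\delta)$.*

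*(b) There is an absolute $c>0$ such that, for all sufficiently small $\delta$ and then all large $n$, every SQ algorithm making at most $\exp(n^{1/4})$ queries of tolerance at least $n^{-ct^2/\log t}$ has regret above $\delta$ for some $P$.*

## 6 Conclusion

The least expansive sets are easy to learn, which is why standard concentration overestimates the robustness available to learners. For Gaussian mixtures with Euclidean perturbations, residual label uncertainty and the exponent of the sample size give the sharp replacement. Our sharp results are asymptotic in the dimension, and we make no numerical claim about image benchmarks. An explicit bound on $K$, a sharp limit for $\ell_\infty$ perturbations, and reliable estimates of $U_m$ on real data are left open.

## References

- O. J. Assaad. Weak limits of multiple Wiener integrals: representation, extraction, and realization. arXiv:2608.12492, 2026.
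- A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC, 2021.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
- P. Chernoff. Essential self-adjointness of powers of generators of hyperbolic equations. J. Funct. Anal., 1973.
- F. Chung, A. Grigor'yan, S.-T. Yau. Upper bounds for eigenvalues of the discrete and continuous Laplace operators. Adv. Math., 1996.
- A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC, 2014.
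- I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT, 2021.
- A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. NeurIPS, 2018.
- J. Friedman, J.-P. Tillich. Laplacian eigenvalues and distances between subsets of a manifold. J. Differential Geom., 2000.
- Y. Gal, L. Smith. Sufficient conditions for idealised models to have no adversarial examples. arXiv, 2018.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
- J. Gilmer et al. Adversarial spheres. arXiv, 2018.
- M. Gromov, V. Milman. A topological application of the isoperimetric inequality. Amer. J. Math., 1983.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
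- R. Herry, D. Malicet, G. Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749, 2024.
- C. Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180, 2026.
- A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
- J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.
- S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI, 2019a.
- S. Mahloujifar, X. Zhang, M. Mahmoody, D. Evans. Empirically measuring concentration. NeurIPS, 2019b.
- J. Milnor, D. Husemoller. *Symmetric Bilinear Forms*. Springer, 1973.
- I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.
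- D. Nualart, S. Ortiz-Latorre. Central limit theorems for multiple stochastic integrals and Malliavin calculus. Stochastic Process. Appl., 2008.
- J. Prescott, X. Zhang, D. Evans. Improved estimation of concentration under $\ell_p$-norm distance metrics using half spaces. ICLR, 2021.
- L. Schmidt et al. Adversarially robust generalization requires more data. NeurIPS, 2018.
- V. Sudakov, B. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. J. Soviet Math., 1978.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- X. Zhang, J. Chen, Q. Gu, D. Evans. Understanding the intrinsic robustness of image distributions using conditional generative models. AISTATS, 2020.
- X. Zhang, D. Evans. Understanding intrinsic robustness using label uncertainty. ICLR, 2022. arXiv:2107.03250.

## A Related Work

### A.1 Limits on Robustness

Isoperimetric limits for generated distributions were given by Fawzi et al. (2018) and Zhang et al. (2020). They use the radius $\epsilon/\sigma$, which is our case $d=1$. Optimal transport bounds (Bhagoji et al., 2019) account for labels but not for the sample size. Schmidt et al. (2018) proved sample size lower bounds in particular parametric models, and Gal and Smith (2018) related adversarial examples to Bayesian uncertainty. We know of no earlier sharp limit in terms of uncertainty and sample size that holds for every prior.

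### A.2 Learning Sets with Small Boundary

That a small Gaussian boundary implies learnability is due to Klivans et al. (2008). Lange et al. (2026) learn robust classifiers with a robust output, a requirement that Section 5 does not impose. Bizeul and Klartag (2025) study the learning and entropy of Lipschitz functions in $L^2$. These works rely on low-degree approximation, and Theorem 5.2(b) shows that SQ methods of this kind cannot reach the exponent of Theorem 5.1.

Thresholds at integer powers of $n$ are familiar from kernel regression (Ghorbani et al., 2021). Our use of extra examples to predict a classifier's errors follows the auditing idea of Hébert-Johnson et al. (2018). Lemma C.6 adapts the wave equation method of Chung et al. (1996) and Friedman and Tillich (2000). The SQ bound uses the hidden subspace framework of Diakonikolas et al. (2021), with periodic structure in the spirit of Bruna et al. (2021).

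### A.3 Structure of Gaussian Polynomials

Decompositions into nearly independent Gaussian polynomials were developed by De and Servedio (2014) and Herry et al. (2024). Assaad (2026) and Jones (2026) give graded limit versions in which a coordinate of degree $k$ relaxes at rate $k$, and Jones applies this to the stability of Borell's inequality. Lemma C.1 belongs to these works and to Nualart and Ortiz-Latorre (2008). We include a proof in Jones's ultraproduct formulation for completeness. What we add is the passage of a pointwise Lipschitz bound to the limit (Lemma C.2), and the conditional inequality that follows from it.

## B Standard Tools

**(T1) Hermite expansions** (Nourdin and Peccati, 2012). The $k$-th chaos is the span of the Hermite polynomials of degree $k$. Its elements are $I_k(T)$ for symmetric tensors $T$, and $\mathbb E[I_k(T)I_k(T')]=k!\langle T,T'\rangle$. The adjoint of $\nabla$ is $\nabla^*V=\langle x,V\rangle-\operatorname{div}V$, and $\nabla^*\nabla=k$ on this chaos. Polynomials of degree at most $k$ satisfy $\|q\|_s\le(s-1)^{k/2}\|q\|_2$ for $s\ge2$. With $\tilde\otimes_i$ the symmetrized contraction of $i$ indices, the product formula gives
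$$\mathbb E[I_k(T)I_i(A)I_{k-i}(B)]=k!\langle T,A\otimes B\rangle,\tag{2}$$
$$\langle\nabla I_k(T),\nabla I_l(T')\rangle=\sum_{i=1}^{\min(k,l)}i\cdot i!\binom ki\binom li\,I_{k+l-2i}(T\tilde\otimes_iT').\tag{3}$$

**(T2) VC classes** (see Vershynin, 2018). If $q$ ranges over a $D$-dimensional function space and $b$ is fixed, the sets $\{q>b\}$ have VC dimension at most $D$. Under any probability measure, a class of VC dimension at most $D$ has an $L^1$ $\tau$-net of size $(2/\tau)^{O(D)}$. Its expected uniform deviation on $v$ samples is $O(\sqrt{D/v})$.

**(T3) Finite propagation speed** (Chernoff, 1973). Let $L$ be as in Theorem 4.4. If $h\in L^2(\mu)$ vanishes outside $\mathcal S$, then $\cos(t\sqrt L)h$ vanishes almost everywhere on $\{\operatorname{dist}(\cdot,\mathcal S)>|t|\}$.

**(T4) Polynomial regression** (Kalai et al., 2008). In time $\mathrm{poly}(n^D,1/\delta)$, $L^1$ regression returns a classifier of expected risk at most $\frac12\min_{\deg q\le D}\mathbb E|q(x)-y|+\delta/2$.

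**(T5) Anti-concentration** (Carbery and Wright, 2001). Every nonzero polynomial $q$ of degree at most $D$ satisfies $\gamma_k(|q|\le\tau\|q\|_2)\le C_0D\tau^{1/D}$, with $C_0$ absolute.

**(T6) The Conway–Thompson theorem** (Milnor and Husemoller, 1973). For an absolute $c_0\in(0,1]$, every $\mathbb R^k$ contains a self-dual lattice whose nonzero vectors have length at least $c_0\sqrt k$.

## C Proofs of Main Results

### C.1 Proof of Theorem 3.1

Fix dimensions $n_j$ and a nonprincipal ultrafilter on $\mathbb N$. All limits in this subsection are taken along it. Let $\mathbb H$ be the Hilbert space of bounded sequences $g_j\in L^2(\gamma_{n_j})$, modulo null sequences, with inner product $\lim\mathbb E[g_jg_j']$. Let $\mathbb H_k$ be the closed subspace represented by sequences in the $k$-th chaos, and always choose such representatives. Put $\mathbb H_{\le k}=\bigoplus_{l\le k}\mathbb H_l$.

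By (T1), multiplication $\mathbb H_{\le k}\times\mathbb H_{\le l}\to\mathbb H_{\le k+l}$ is well defined and continuous. Call $p\in\mathbb H_k$, $k\ge1$, *primitive* if it is orthogonal to $ab$ whenever $a\in\mathbb H_i$, $b\in\mathbb H_{k-i}$ and $0<i<k$.

**Lemma C.1.** *(a) Polynomials in primitive elements are dense in the closure of $\bigcup_k\mathbb H_{\le k}$.*

*(b) Let $p_1,\dots,p_N$ be orthonormal primitive elements of degrees $k_1,\dots,k_N$, and write $\mathbf p_j=(p_{1,j},\dots,p_{N,j})$. Then*
$$\lim\big\|\langle\nabla p_{a,j},\nabla p_{b,j}\rangle-k_a\mathbf 1\{a=b\}\big\|_2=0,\tag{4}$$
*and $\lim\mathbb E\,\psi(\mathbf p_j)=\int\psi\,d\gamma_N$ for every continuous $\psi$ of polynomial growth.*

*Proof.* (a) Let $\mathbb B_k$ be the closure of the polynomials in primitive elements that lie in $\mathbb H_{\le k}$. We show $\mathbb B_k=\mathbb H_{\le k}$ by induction, the case $k=0$ being clear. By the induction hypothesis and continuity of multiplication, $\mathbb B_k$ contains $\mathbb H_{\le k-1}$ and all the products $ab$ above. An element of $\mathbb H_{\le k}$ orthogonal to $\mathbb B_k$ is therefore primitive. It then belongs to $\mathbb B_k$, so it is zero.

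(b) Let $[I_k(T_j)]$ be primitive and $0<i<k$. View $T_j$ as a matrix with $i$ row indices and $k-i$ column indices. Its top singular vectors can be taken to be symmetric tensors. Using them as $A,B$ in (2) shows that its operator norm tends to zero. Hence $\|T_j\tilde\otimes_iT_j'\|\to0$ for every bounded sequence $T_j'$.

In (3) with $l\le k$, only a term with $i=k=l$ can survive, and it equals $k\,\mathbb E[I_k(T_j)I_k(T_j')]$. This proves (4).

For a polynomial $Q$, integration by parts gives
$$k_a\,\mathbb E[p_{a,j}Q(\mathbf p_j)]=\sum_b\mathbb E\big[\partial_bQ(\mathbf p_j)\langle\nabla p_{a,j},\nabla p_{b,j}\rangle\big].$$
So $\lim\mathbb E[p_{a,j}Q(\mathbf p_j)]=\lim\mathbb E\,\partial_aQ(\mathbf p_j)$, which is the recursion for the moments of $\gamma_N$. Each moment of $\mathbf p_j$ is bounded in $j$, and $\gamma_N$ is determined by its moments. The last claim follows. ∎

**Lemma C.2.** *Let $g_j:\mathbb R^{n_j}\to\mathbb R$ be uniformly bounded and 1-Lipschitz, and let $\tau>0$. There are orthonormal primitive elements $p_1,\dots,p_N$ and a function $F:\mathbb R^N\to\mathbb R$ such that $\lim\|g_j-F(\mathbf p_j)\|_2<\tau$ and*
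$$|F(z)-F(z')|^2\le\sum_a\frac{(z_a-z_a')^2}{k_a}.\tag{5}$$

*Proof.* Since $\|\nabla g_j\|_2\le1$, the part of $g_j$ above degree $k$ has squared norm at most $1/(k+1)$. By Lemma C.1(a), $g=[g_j]$ is at distance less than $\tau$ from a polynomial in finitely many primitive elements. Orthonormalizing within each degree, we may take these to be orthonormal.

By Lemma C.1(b), the map $\psi\mapsto[\psi(\mathbf p_j)]$ extends to an isometry $\iota:L^2(\gamma_N)\to\mathbb H$. Put $F=\iota^*g$. Then $\iota F$ is the orthogonal projection of $g$ onto the range of $\iota$, so $\|g-\iota F\|<\tau$.

For $\phi\in C_c^\infty(\mathbb R^N;\mathbb R^N)$, define $V_j=\sum_ak_a^{-1/2}\phi_a(\mathbf p_j)\nabla p_{a,j}$. Then
$$\nabla^*V_j=\sum_ak_a^{1/2}p_{a,j}\,\phi_a(\mathbf p_j)-\sum_{a,b}k_a^{-1/2}\,\partial_b\phi_a(\mathbf p_j)\,\langle\nabla p_{b,j},\nabla p_{a,j}\rangle.$$
By (4), $[\nabla^*V_j]=\iota\big(\sum_a\sqrt{k_a}(z_a\phi_a-\partial_a\phi_a)\big)$, and $|V_j|^2-|\phi(\mathbf p_j)|^2\to0$ in $L^2$. Therefore
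$$\int F\sum_a\sqrt{k_a}\,(z_a\phi_a-\partial_a\phi_a)\,d\gamma_N=\lim\mathbb E\langle\nabla g_j,V_j\rangle\le\lim\mathbb E|V_j|=\int|\phi|\,d\gamma_N.$$
Absorbing the Gaussian density into $\phi$, this reads $-\int F\sum_a\sqrt{k_a}\,\partial_a\phi_a\,dz\le\int|\phi|\,dz$ for all test fields. So the distribution $(\sqrt{k_a}\,\partial_aF)_a$ is a function of Euclidean norm at most 1 almost everywhere, and $F$ has a representative satisfying (5). This representative is continuous with linear growth, so $\iota F=[F(\mathbf p_j)]$. ∎

*Proof of Theorem 3.1.* Suppose the theorem fails. Then for each $j$ there is a set $\mathcal E^j\subseteq\mathbb R^{n_j}$, necessarily nonempty, for which no partition by at most $j$ polynomials works. Put $g_j=\min\{\operatorname{dist}(\cdot,\mathcal E^j),\epsilon\}$.

Choose $\theta\in(0,\epsilon/5)$ so that $r=(\epsilon-5\theta)\sqrt d$ satisfies $G_r\ge G_{\epsilon\sqrt d}-\delta/2$. Choose $\rho>0$ with $G_r(\rho)+2\rho<\delta/2$. Apply Lemma C.2 with $\tau=\theta\sqrt\rho$. The set $\mathcal Z_j=\{|g_j-F(\mathbf p_j)|\ge\theta\}$ then has limiting measure at most $\rho$.

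Write $z=(h,y)$, where $h$ collects the coordinates with $k_a<d$. Either group may be empty. By (5), $F$ is 1-Lipschitz in $h$ and $d^{-1/2}$-Lipschitz in $y$. Cut the $h$-space into boxes by finitely many axis-parallel hyperplanes, so that the boxes of diameter at most $\theta$ have total Gaussian measure at least $1-\rho$. Call these boxes *small*.

Fix a small box $Q$ and a point $h_0\in Q$, and let $\mathcal A=\{y:F(h_0,y)\le2\theta\}$. For $h\in Q$, the inequality $F(h,y)\le\theta$ implies $y\in\mathcal A$. Also, $y\in\mathcal A_r$ implies $F(h,y)\le3\theta+r/\sqrt d<\epsilon-\theta$. The Gaussian isoperimetric inequality in $y$ thus gives $b_Q\ge G_r(a_Q)$, where
$$a_Q=\gamma_N(F\le\theta\mid h\in Q),\qquad b_Q=\gamma_N(F<\epsilon-\theta\mid h\in Q).$$

Let $\mathcal C_{Q,j}$ be the set of $x$ for which the $h$-part of $\mathbf p_j(x)$ lies in $Q$. These sets form a $(K,d)$-partition with $K$ independent of $j$. Outside $\mathcal Z_j$, membership in $\mathcal E^j$ implies $F(\mathbf p_j)\le\theta$, and $F(\mathbf p_j)<\epsilon-\theta$ implies membership in $\mathcal E^j_\epsilon$. Put $\zeta_Q=\lim\gamma_{n_j}(\mathcal Z_j\mid\mathcal C_{Q,j})$. Box boundaries are null, so Lemma C.1(b) and the portmanteau theorem give
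$$\lim\gamma_{n_j}(\mathcal E^j\mid\mathcal C_{Q,j})\le a_Q+\zeta_Q,\qquad\lim\gamma_{n_j}(\mathcal E^j_\epsilon\mid\mathcal C_{Q,j})\ge b_Q-\zeta_Q.$$

Consider the sum in the theorem with $G_r$ in place of $G_{\epsilon\sqrt d}$. Since $G_r$ is increasing and subadditive, the limiting bracket on a small box is at most $G_r(\zeta_Q)+\zeta_Q$. By Jensen's inequality, the small boxes contribute at most $G_r(\rho)+\rho$. The other boxes contribute at most $\rho$, and restoring $G_{\epsilon\sqrt d}$ adds at most $\delta/2$. The limit of the sum is therefore less than $\delta$. So this partition works for some $j\ge K$, a contradiction. ∎

### C.2 Proof of Theorem 4.1

We first show that a rule which predicts a learner's errors also bounds the label uncertainty. Suppose inputs are generated as $x=\varphi(z)$ from a latent variable $z$. Let $\ell_1,\dots,\ell_T$ be nondecreasing affine functions on $[0,1]$, and let $\Pi$ be a finite set of maps from latents to $\{1,\dots,T\}$. Define
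$$\Lambda_{\mathcal E}(\pi)=\mathbb E_z\,\ell_{\pi(z)}\big(\mathbf 1_{\mathcal E}(\varphi(z))\big),$$
and let $\hat\Lambda_{\mathcal E}$ be its empirical version on $v$ independent latents.

**Lemma C.3.** *Suppose every Borel set $\mathcal E$ satisfies $\min_\Pi\Lambda_{\mathcal E}\le a\,\mu(\mathcal E_\epsilon)+b$ and $\mathbb E\max_\Pi|\hat\Lambda_{\mathcal E}-\Lambda_{\mathcal E}|\le\omega$. Then every learner $f=A(S_m)$ satisfies*
$$\mathbb E\min_t\ell_t(U_{m+v})\le a\,\mathbb E\,\mathrm{AdvRisk}_\epsilon(f,c)+b+2\omega.$$

*Proof.* Let $\hat\pi$ minimize $\hat\Lambda_{\mathcal E_f}$ on the last $v$ examples of $S_{m+v}$. Their latents are independent of $(f,c)$, so $\mathbb E\,\Lambda_{\mathcal E_f}(\hat\pi)$ is at most the right side.

Let $x=\varphi(z)$ be fresh. Let $\mathcal G$ be generated by $S_{m+v}$, all the latents including $z$, and the learner's coins. Both $f(x)$ and $\hat\pi(z)$ are $\mathcal G$-measurable. Given $S_{m+v}$, the latents and coins are independent of $c$. Hence
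$$\Pr[x\in\mathcal E_f\mid\mathcal G]=1-[\eta_{m+v}(x)]_{f(x)}\ge U_{m+v}.$$
Since each $\ell_t$ is affine and nondecreasing,
$$\mathbb E\,\Lambda_{\mathcal E_f}(\hat\pi)=\mathbb E\,\ell_{\hat\pi(z)}\big(\Pr[x\in\mathcal E_f\mid\mathcal G]\big)\ge\mathbb E\min_t\ell_t(U_{m+v}).\qquad∎$$

With abstention, the same proof applies with $U_{m+v}\mathbf 1\{f(x)\ne\bot\}$ in place of $U_{m+v}$.

**Lemma C.4.** *For all $K,T,d,\tau$ there is $C'$ such that, for every $n$, some family $\Pi_0$ of at most $\exp(C'n^{d-1})$ maps $\mathbb R^n\to\{1,\dots,T\}$ has the following property. Every such map that is constant on the cells of a $(K,d)$-partition agrees with a member of $\Pi_0$ outside a set of Gaussian measure at most $\tau$.*

*Proof.* Polynomials of degree less than $d$ form a space of dimension $\binom{n+d-1}{d-1}\le dn^{d-1}$. By (T2), the sets $\{q>0\}$ have a $(\tau/K)$-net of size $\exp(O(n^{d-1}))$. Take all choices of $K$ sets from the net, followed by all maps $\{0,1\}^K\to\{1,\dots,T\}$. ∎

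*Proof of Theorem 4.1.* Put $G=G_{\epsilon\sqrt d/\sigma}$ and $\delta'=\delta/10$. The function $G$ is the infimum of its tangent lines. By compactness, finitely many of them satisfy $G\le\min_t\ell_t\le G+\delta'$ on $[0,1]$. Their values lie in some interval $[0,B]$.

Take $K=K(d,\epsilon/\sigma,\delta')$ from Theorem 3.1, and $\Pi_0$ from Lemma C.4 with $\tau=\delta'/B$. The latent variable is the component index together with the Gaussian vector. Let $\Pi=\Pi_0^J$, with one map for each component.

Given $\mathcal E$, apply Theorem 3.1 to $\varphi_j^{-1}(\mathcal E)$. The $(\epsilon/\sigma)$-expansion of this set lies in $\varphi_j^{-1}(\mathcal E_\epsilon)$. On each cell, choose the line that is smallest at the conditional measure of $\varphi_j^{-1}(\mathcal E)$. The resulting loss on component $j$ is at most $\gamma_n(\varphi_j^{-1}(\mathcal E_\epsilon))+2\delta'$, and passing to a member of $\Pi_0$ adds at most $\delta'$. Averaging over components gives $\min_\Pi\Lambda_{\mathcal E}\le\mu(\mathcal E_\epsilon)+3\delta'$.

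By Hoeffding's inequality we may take $\omega=B\sqrt{\log(2|\Pi|)/(2v)}$. This is at most $\delta'$ once $v\ge v_0$, for an integer $v_0=O(Jn^{d-1})$. Lemma C.3 now gives (1), with $\delta/2$ in place of $\delta$, whenever $M\ge m+v_0$.

For the last claim, $\eta_m(x)$ is a martingale in $m$, and $\eta\mapsto G(1-\max_y\eta_y)$ is concave. So $a_m=\mathbb E\,G(U_m)$ is nonincreasing and lies in $[0,1]$. Hence $\sum_m(a_m-a_{m+v_0})\le v_0$, and $a_m-a_{m+v_0}>\delta/2$ for at most $2v_0/\delta$ values of $m$. ∎

### C.3 Proof of Theorem 4.2

Let $s=\lfloor n/d\rfloor$, and let $z^1,\dots,z^d$ be disjoint blocks of $s$ coordinates of $z\in\mathbb R^n$. Put
$$\chi(z)=s^{-d/2}\,z^1\otimes\cdots\otimes z^d,\qquad p(z)=\langle\xi,\chi(z)\rangle,$$
where the tensor $\xi$ has independent standard Gaussian entries. We write $o_P(1)$ for a quantity tending to zero in probability.

**Lemma C.5.** *Let $z\sim\gamma_n$ be independent of $\xi$.*

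*(a) $\sup_{|w|\le\epsilon}|p(z+w)-p(z)|\le\epsilon\sqrt d+o_P(1)$.*

*(b) Let $(z_1,\dots,z_m)$ be independent of $(\xi,z)$, with $m\ll n^d$. Given $z$ and all the pairs $(z_i,p(z_i))$, the value $p(z)$ is Gaussian with mean $o_P(1)$ and variance $1+o_P(1)$.*

*Proof.* (a) Expand $p(z+w)-p(z)$ over the nonempty sets $I$ of blocks in which $w$ replaces $z$. Given $z$, the term for $I$ is a multilinear form in $(w^i)_{i\in I}$. Its coefficients are independent centered Gaussians of variance
$$s^{-d}\prod_{i\notin I}|z^i|^2=(1+o_P(1))\,s^{-|I|}.$$
For $|I|=1$ the coefficient vector has norm $1+o_P(1)$. For $|I|\ge2$, a union bound over nets of size $e^{O(s)}$ bounds the form on unit vectors by $O(s^{(1-|I|)/2})$, with probability tending to 1. Finally, $\sum_i|w^i|\le\epsilon\sqrt d$.

(b) Let $Q$ be the orthogonal projection onto the span of the $\chi(z_i)$. The conditional mean is $\langle Q\xi,\chi(z)\rangle$, and the conditional variance is $|\chi(z)|^2-|Q\chi(z)|^2$. We have $|\chi(z)|^2=1+o_P(1)$. Since $\mathbb E\,\chi(z)\chi(z)^\top=s^{-d}I$,
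$$\mathbb E\langle Q\xi,\chi(z)\rangle^2=\mathbb E|Q\chi(z)|^2\le m/s^d\to0.\qquad∎$$

*Proof of Theorem 4.2.* Let $\nu$ have atoms $\beta_j$ with weights $w_j$, and let $\mu=\sum_jw_j\,\mathcal N(\theta_j,I_n)$ with $\theta_j=jn\,e_1$. Choose step functions $c_j:\mathbb R\to\mathcal Y$ that give label 1 below $-\Phi^{-1}(\beta_j)$ and divide the remaining Gaussian mass equally among the other labels. If $\theta_j$ is the center nearest to $x$, put $c(x)=c_j(p(x-\theta_j))$. The randomness of $\xi$ defines the prior.

With probability tending to 1, the whole $\epsilon$-ball around a point from component $j$ is nearest to $\theta_j$. Suppose the real values of $p$ behind the training labels were revealed. By Lemma C.5(b), the posterior label distribution would converge in $L^1$ to the vector with first entry $1-\beta_j$ and other entries $\beta_j/(|\mathcal Y|-1)$. This limit is a function of $x$, so the convergence also holds when we condition only on $S_m$ and $x$. Hence the law of $U_m$ converges to $\nu$ whenever $m\ll n^d$.

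By Lemma C.5(a), the constant classifier 1 has expected adversarial risk at most
$$\sum_jw_j\Pr\big[p(z)\ge-\Phi^{-1}(\beta_j)-\epsilon\sqrt d\big]+o(1)=\int G_{\epsilon\sqrt d}\,d\nu+o(1).$$
Theorem 4.1 with $M=m+\lceil n^{d-1/2}\rceil$ gives the matching bound for all learners. ∎

### C.4 Proof of Theorem 4.4

Let $Q_\lambda$ be the spectral projection of $L$ for the interval $[0,\lambda)$.

**Lemma C.6.** *For $r,\lambda>0$ there is a linear contraction $\Psi$ of $L^2(\mu)$ with $\|(I-Q_\lambda)\Psi\|\le2e^{-r\sqrt\lambda}$ and the following property. If $h$ equals a constant $b$ outside $\mathcal S$, then $\Psi h=b$ almost everywhere on $\{\operatorname{dist}(\cdot,\mathcal S)\ge r\}$.*

*Proof.* Put $\psi(s)=\cos(r\sqrt{s^2-\lambda})/\cosh(r\sqrt\lambda)$ and $\Psi=\psi(\sqrt L)$. We have $\psi(0)=1$ and $|\psi|\le1$ on $\mathbb R$. For $s^2\ge\lambda$ we have $|\psi(s)|\le2e^{-r\sqrt\lambda}$. This gives $\Psi1=1$ and both norm bounds.

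The function $\cos(r\sqrt{s^2-\lambda})-\cos(rs)$ is even, entire of exponential type at most $r$, and $O(1/|s|)$ on $\mathbb R$. By the Paley–Wiener theorem it equals $\int_0^rk(t)\cos(ts)\,dt$ for some $k\in L^2[0,r]$. Thus $\Psi$ is an integral of $\cos(t\sqrt L)$ against a finite signed measure on $[0,r]$. Apply (T3) to $h-b$ for $t<r$, and use strong continuity at $t=r$. ∎

*Proof of Theorem 4.4.* Take $r=\epsilon/2$ and $\lambda=\lambda_D$, which is positive if any $\kappa$ is admissible. The range $V$ of $Q_\lambda$ has dimension at most $D$. Given $\mathcal E$, let $h$ be the indicator of $\{\operatorname{dist}(\cdot,\mathcal E)<r\}$. By Lemma C.6, $\Psi h$ equals 1 on $\mathcal E$ and 0 outside $\mathcal E_\epsilon$. For $\mathcal R=\{Q_\lambda\Psi h>1/2\}$, Chebyshev's inequality gives
$$\mu(\mathcal E\setminus\mathcal R)+\mu(\mathcal R\setminus\mathcal E_\epsilon)\le4\|(I-Q_\lambda)\Psi h\|_2^2\le16e^{-\epsilon\sqrt\lambda}\mu(\mathcal E_\epsilon)\le\mu(\mathcal E_\epsilon)/\kappa.$$

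Use $\ell_1(a)=1$ on $\mathcal R$ and $\ell_2(a)=\kappa a$ elsewhere. Since $\kappa\ge1$, this rule has loss
$$\mu(\mathcal R)+\kappa\,\mu(\mathcal E\setminus\mathcal R)\le2\mu(\mathcal E_\epsilon).$$
Let $\Pi$ be a finite $\tau$-net of the sets $\{q>1/2\}$, $q\in V$. For fixed $\mathcal E$, the sets $\mathcal R$ and the sets $\mathcal E\setminus\mathcal R$ each form a class of VC dimension at most $D$. By (T2), Lemma C.3 applies with $a=2$, $b=(1+\kappa)\tau$ and $\omega=O(\kappa\sqrt{D/(M-m)})$, where $\omega$ does not depend on $\tau$. Let $\tau\to0$. ∎

### C.5 Proof of Theorem 5.1

Put $r=\epsilon\sqrt d$ and $\beta=\Phi(-2r)$.

*Upper bound.* We first claim that for all $a,\eta\in[0,1]$,
$$\min\{a,\eta\}+\min\{1-G_{2r}(a),1-\eta\}\le\max\{\eta,1-\eta\}+\beta.\tag{6}$$
If $a\le\beta$, the first minimum is at most $\beta$. If $a\ge1/2$, the second is. On $[\beta,1/2]$, the function $a+1-G_{2r}(a)$ is convex and equals $1/2+\beta$ at both endpoints. This proves (6).

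Fix $P$ and $f$. Let $\mathcal A$ and $\mathcal B$ be the sets of points on whose $\epsilon$-ball $f$ is identically $+1$ and $-1$, respectively. Then $\mathcal B$ is disjoint from $\mathcal A_{2\epsilon}$. Apply Theorem 3.1 to $\mathcal A$ with radius $2\epsilon$. On a cell $\mathcal C$, put $a=\gamma_n(\mathcal A\mid\mathcal C)$ and $\eta=\Pr[y=1\mid\mathcal C]$. The robust accuracy of $f$ on this cell is at most
$$\min\{a,\eta\}+\min\{1-\gamma_n(\mathcal A_{2\epsilon}\mid\mathcal C),1-\eta\}.$$
By (6), the classifier that outputs the majority label in each cell has risk at most $R_\epsilon(f)+\beta+\delta$.

Take $\Pi_0$ from Lemma C.4 with $T=2$ and $\tau=\delta$. It depends on neither $P$ nor $f$. Empirical risk minimization over $\Pi_0$ has regret at most $\beta+2\delta+O(\sqrt{n^{d-1}/m})$. Let $n\to\infty$ and then $\delta\to0$.

*Lower bound.* Let $y=\operatorname{sign}p(x)$, with $p$ from Appendix C.3. By Lemma C.5(b), every learner has risk at least $1/2-o(1)$ on average over $\xi$. Fix $\tau>0$ and let $f=\operatorname{sign}(p+r+\tau)$. By Lemma C.5(a), outside an event of probability $o(1)$, $f$ is robustly correct whenever $p(x)>0$ or $p(x)<-2r-2\tau$. Hence
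$$\mathbb E_\xi R_\epsilon(f)\le\tfrac12-\Phi(-2r-2\tau)+o(1).$$
Let $n\to\infty$ and then $\tau\to0$. ∎

### C.6 Proof of Theorem 5.2

*Part (a).* Apply Lemma C.6 to $\gamma_n$ with $r=\epsilon$ and $\lambda=\lceil t^2\rceil$. Given $f$, let $\mathcal R$ be the set of points on whose $\epsilon$-ball $f$ is constant. Then $\Psi f=f$ on $\mathcal R$. Since $\|\Psi f\|_2\le1$, we get $\int_{\mathcal R^c}(\Psi f)^2\le\gamma_n(\mathcal R^c)$, and so $\int_{\mathcal R^c}|\Psi f|\le\gamma_n(\mathcal R^c)$. It follows that
$$\mathbb E|\Psi f(x)-y|\le2\Pr[x\in\mathcal R,\ f(x)\ne y]+2\gamma_n(\mathcal R^c)=2R_\epsilon(f).$$
The polynomial $Q_\lambda\Psi f$ has degree less than $\lambda$ and lies within $2e^{-\epsilon t}=\delta$ of $\Psi f$ in $L^2$. Apply (T4).

*Part (b).* We construct a label function in a fixed dimension $k$ and then hide it in a random subspace.

*Step 1: a lattice of balls.* Let $k=\lfloor\log(1/(2\delta))/\log(12/c_0)\rfloor$, which is large when $\delta$ is small. Scale the lattice of (T6) by $a=12\epsilon/(c_0\sqrt k)$, so that its points are at least $12\epsilon$ apart. Let $\mathcal N_s$ be the set of points within distance $s$ of it.

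The unit ball has volume at least $(2/\sqrt k)^k$, so $\mathcal N_{\epsilon/2}$ has density at least $(c_0/12)^k\ge2\delta$. By averaging, we may translate the lattice so that $\gamma_k(\mathcal N_{\epsilon/2})\ge2\delta$. The density $\rho$ of $\mathcal N_{3\epsilon}$ is at most $2^{-k}\le1/4$. Let $\mathcal B$ be the complement of $\mathcal N_{3\epsilon}$. Put $h_0=1$ on $\mathcal N_{3\epsilon}$ and $h_0=-\rho/(1-\rho)$ on $\mathcal B$.

*Step 2: removing the low-degree part.* The function $h_0$ is periodic with mean zero over a period, and its Fourier coefficients are bounded by 1. By self-duality, its frequencies lie in a lattice of minimum length at least $\omega=2\pi c_0\sqrt k/a=\pi c_0^2k/(6\epsilon)$. Note that $\omega=\Theta(t)$. Put $D=\lfloor\omega^2/(100\log\omega)\rfloor$.

The Hermite weights of $e^{i\langle\zeta,x\rangle}$ form the Poisson law of mean $|\zeta|^2$. When $|\zeta|\ge\omega$, the weight below degree $D$ is therefore at most $e^{-|\zeta|^2/8}$. By packing, at most $(2j+3)^k$ frequencies have length below $(j+1)\omega$. For large $k$,
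$$\|Q_Dh_0\|_2\le\sum_{j\ge1}(2j+3)^ke^{-j^2\omega^2/16}\le e^{-\omega^2/20}\le\tfrac18(4C_0D)^{-D}.$$
In particular $\int h_0\,d\gamma_k<1/3$, which forces $\gamma_k(\mathcal B)\ge1/2$. By (T5), every polynomial $q$ of degree less than $D$ satisfies
$$\int_{\mathcal B}|q|\,d\gamma_k\ge\tfrac14(4C_0D)^{-D}\|q\|_2\ge2\Big|\int h_0q\,d\gamma_k\Big|.$$
By the Hahn–Banach theorem there is $h_1$, supported on $\mathcal B$ with $|h_1|\le1/2$, such that $h=h_0+h_1$ is orthogonal to all these polynomials. Moreover, $|h|\le1$, and $h=1$ on $\mathcal N_{3\epsilon}$.

*Step 3: hiding the subspace.* For a $k\times n$ matrix $W$ with orthonormal rows, let $P_W$ have $\mathbb E[y\mid x]=h_W(x):=h(Wx)$. Consider the classifier that outputs $+1$ exactly when $Wx\in\mathcal N_{3\epsilon/2}$. It is robustly correct whenever $y=-1$, which has probability $1/2$, and whenever $Wx\in\mathcal N_{\epsilon/2}$. These events are disjoint, so its robust risk is at most $1/2-2\delta$.

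For large $n$, random choice gives $\lceil\exp(n^{1/3})\rceil$ matrices with $\|W'W^\top\|\le n^{-1/4}$ for all distinct pairs. Conditional expectation from $Wx$ to $W'x$ acts on the $j$-th chaos as the $j$-th tensor power of $W'W^\top$. Hence $|\langle h_W,h_{W'}\rangle|\le n^{-D/4}$.

Put $\tau=2n^{-D/8}$. Write a query as $\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$, and answer $\mathbb E\phi_0$. This answer is valid for $P_W$ at every tolerance at least $\tau$, unless $|\langle\phi_1,h_W\rangle|>\tau$. If that happens for $N$ matrices, Cauchy–Schwarz gives $N^2\tau^2\le N+N^2\tau^2/4$, so $N\le2/\tau^2$.

Treat the output classifier as the function $\phi_1$ of one more query. After $\exp(n^{1/4})$ queries, for all but a vanishing fraction of the matrices, every answer is valid and the output has risk at least $1/2-\tau/2$. The average regret is therefore at least $2\delta-o(1)$. Since $D=\Theta(t^2/\log t)$, this proves (b). ∎
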